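# NETWORK SYNTHESIS WITH NON-SIMULTANEOUS SINGLE COMMODITY FLOW REQUIREMENTS UNDER FAILURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the synthesis problem of Gomory and Hu (complete graph on $n$ nodes, unit costs, arbitrary requirements) when every requirement must remain routable after any $q$ failures, $1\le q\le n-2$. For continuous capacities, we give a formula for the optimal cost and a polynomial construction. Both hold whether only edges, or edges and nodes, may fail. For integer capacities, we give an exact formula when the $(q+1)$-th and $(q+2)$-th largest node requirements differ by at least $n-q-2$. Without this assumption, we give a polynomial approximation scheme for fixed $q$ and edge failures. We also solve the continuous line restoration problem on a complete graph, with unit costs and requirements, for every complete multipartite requirement graph.

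**Keywords:** Network synthesis, non-simultaneous flows, survivability, restoration problem.

## 1 Introduction

In a network synthesis problem, capacities are bought on the edges of a graph so that given flow requirements can be routed. When the requirements occur one at a time, the graph is complete and all unit costs equal one, Gomory and Hu [10] showed that the optimal cost is $\frac12\sum_v r_v$. Here $r_v$ is the largest requirement at node $v$. We ask what this formula becomes when the network must survive failures.

Gendreau, Labbé and Wynants [9] compare two applications. In the *multi-hour* problem, any pair of nodes may have a requirement and nothing fails. In the *line restoration* problem, an edge fails and only the requirement between its two ends is routed. They observe that the arguments of Gomory and Hu do not carry over to restoration, and they solve several cases in which all nonzero requirements are equal. We combine the two applications: every requirement must be routable after every failure, and the requirements are arbitrary.

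Without failures, the integer problem was solved by Chou and Frank [4] and by Sridhar and Chandrasekaran [15]. Hirai and Nitta [13] treat tree-metric costs. Harary [11] and Frank and Chou [7] construct simple graphs with fewest edges and prescribed connectivities, which corresponds to capacities restricted to 0 and 1. Chandrasekaran *et al.* [2] synthesize networks for flows that are split equally over a fixed number of disjoint paths. In our model, the numbers of paths and the largest capacities are decisions. For general costs, Brightwell *et al.* [1] study resilient capacity for a single pair, and Chekuri *et al.* [3] give constant-factor approximations for restoration. We know of no earlier formula for arbitrary requirements under failures, even for one failure.

Our results concern the complete graph with unit costs. The main one is a formula for the continuous optimum with $q$ failures (Theorem 1). An optimal network consists of an unprotected core, whose capacities are bounded by one parameter, and of $q$ hubs at the nodes of largest requirement. The extra cost of protection is at most $(q+1)^2/2$ times the largest requirement, whatever the number of nodes.

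For integer capacities, the rounded formula is exact when two consecutive node requirements are far enough apart (Theorem 2). For all integer requirements, we give an approximation scheme when $q$ is fixed and only edges fail (Theorem 3). We do not settle the exact complexity of the integer problem in general. Proposition 2 answers the question on multipartite requirement graphs left open in [9].

Section 2 gives the model. Section 3 contains the feasibility criterion and the lower bound. Section 4 treats fractional and then integral capacities, and Section 5 concludes.

## 2 Problem description

Let $G=(N,E)$ be the complete graph on $N=\{1,\dots,n\}$. Each pair of nodes has a requirement $r_{uv}\ge0$. A *network* is a vector $y\ge 0$ of edge capacities. Its cost is $y(E)=\sum_e y_e$, and the *degree* of $v$ is $d_y(v)=\sum_u y_{uv}$. We write $\delta(S)$ for the set of edges with exactly one end in $S$.

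Given an integer $q$ with $1\le q\le n-2$, the *multi-hour problem with $q$ failures* is

$$\textbf{MHF}(q)\qquad \min\ y(E)$$

subject to $y\ge0$ and

$$y(\delta(S)\setminus F)\ \ge\ r_{uv},\qquad u\in S,\ v\notin S,\ F\subseteq E,\ |F|\le q. \tag{1}$$

We denote its optimal value by $z_F$. When the requirements are integers and $y$ must be integral, we denote it by $z_I$.

A network is *strongly feasible* if, after the removal of at most $q$ elements, which may be edges or nodes, any two remaining nodes $u,v$ can exchange a flow of value $r_{uv}$. Such a network satisfies (1).

Put $r_v=\max_u r_{uv}$ and number the nodes so that

$$r_1=r_2\ge r_3\ge\dots\ge r_n .$$

Throughout, $p=n-1-q\ge1$.

## 3 Node conditions

The *guaranteed degree* $g_y(v)$ is the capacity left at $v$ after deleting its $q$ largest edges. It is a minimum of linear functions of $y$, hence concave. Taking $S=\{v\}$ in (1) gives the necessary conditions

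$$g_y(v)\ge r_v,\qquad v\in N. \tag{2}$$

Node $u$ *dominates* node $v$ if $y_{uw}\ge y_{vw}$ for all $w\ne u,v$. A network is *monotone* if $u$ dominates $v$ whenever $u<v$.

**Lemma 1** *(i) If $u$ dominates $v$, then after at most $q$ edge or node failures sparing $u$ and $v$, these two nodes can exchange $g_y(v)$ units on paths of at most two edges.*

*(ii) If (2) holds and each of the nodes $1,\dots,q+1$ dominates all later nodes, then $y$ is strongly feasible.*

**Proof**
The edge $uv$ and the paths $(v,w,u)$ are $n-1$ internally disjoint routes. Their capacities are those of the edges at $v$, and a failure destroys at most one route. This proves (i).

For (ii), let $h\le q+1$ be the first surviving node. By (i), every other surviving node $v$ can exchange $r_v$ units with $h$. A cut separating two such nodes $u,v$ separates one of them from $h$. Its capacity is therefore at least $\min(r_u,r_v)\ge r_{uv}$. ∎

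For $\mu\ge0$, define

$$\Delta(\mu)=\max_{0\le j\le l\le n-q}\Big\{\sum_{v=q+1}^{q+j}r_v-\sum_{v>q+l}r_v-j(l-1)\mu\Big\},\qquad C(\mu)=\frac12\sum_{v>q}r_v+\frac12\Delta(\mu). \tag{3}$$

The choice $j=0$, $l=n-q$ shows that $\Delta\ge0$. The number $\Delta(\mu)$ is the largest violation, by $r_{q+1},\dots,r_n$, of the Erdős–Gallai inequalities for multigraphs with multiplicities at most $\mu$ (see Chungphaisan [5]).

**Proposition 1 (Lower bound)** *If $y$ satisfies (2), there are numbers $\mu_1\ge\dots\ge\mu_{q+1}$, each equal to some capacity of $y$, such that $\mu_i\ge r_i/p$ and*

$$y(E)\ \ge\ \sum_{i=1}^q\big(r_i+(q+1-i)\mu_i\big)+C(\mu_{q+1}). \tag{4}$$

**Proof**
Let $\nu_v$ be the $(q+1)$-th largest capacity at $v$. Since $g_y(v)$ is the sum of the $p$ smallest capacities at $v$, we have $\nu_v\ge r_v/p$. Let $\mu_1\ge\dots\ge\mu_n$ be the numbers $\nu_v$ in sorted order. Then $\mu_i\ge r_i/p$.

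For $t\ge0$, let $G_t$ be the simple graph of the edges with $y_e>t$. Let $e_t$ be its number of edges, and put $\rho_t(v)=(\deg_{G_t}(v)-q)^+$. Then

$$y(E)=\int_0^\infty e_t\,dt,\qquad g_y(v)=\int_0^\infty\rho_t(v)\,dt .$$

Call $v$ *active* at level $t$ if $\rho_t(v)>0$, that is, if $t<\nu_v$.

Fix $0\le j\le l\le n-q$. Put $\pi_v=1$ for $v\le q+j$, $\pi_v=\frac12$ for $q+j<v\le q+l$, and $\pi_v=0$ otherwise.

If $t\ge\mu_{q+1}$, the number $a$ of active nodes is at most $q$. Counting the edges that meet them gives

$$e_t\ \ge\ \sum_v\rho_t(v)+qa-\binom a2\ \ge\ \sum_v\pi_v\rho_t(v)+\sum_{i\le q:\ \mu_i>t}(q+1-i). \tag{5}$$

If $t<\mu_{q+1}$, more than $q$ nodes are active. Let $A$ be the set of active nodes with $\pi_v=1$. If $|A|<q$, add other active nodes to $A$ until $|A|=q$. Thus $|A|=q+j'$ with $0\le j'\le j$. Let $B$ be the set of active nodes outside $A$ with $\pi_v=\frac12$, so that $|B|\le l-j$.

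Add the degrees of the nodes of $A$ and half the degrees of the nodes of $B$. An edge inside $A$ is counted twice, an edge between $A$ and $B$ is counted $\frac32$ times, and any other edge at most once. Hence

$$
\begin{aligned}
\sum_v\pi_v\rho_t(v)&\le e_t+\binom{|A|}2+\frac{|A||B|}2-q|A|-\frac{q|B|}2\\
&=e_t-\frac{q(q+1)}2+\frac{j'(j'-1+|B|)}2\\
&\le e_t-\sum_{i=1}^q(q+1-i)+\frac{j(l-1)}2 .
\end{aligned}\tag{6}
$$

Integrating (5) and (6) over their ranges and using (2), we obtain

$$y(E)\ \ge\ \sum_v\pi_vr_v+\sum_{i=1}^q(q+1-i)\mu_i-\frac{j(l-1)}2\,\mu_{q+1}.$$

The maximum of the right-hand side over $j$ and $l$ is the right-hand side of (4). ∎

## 4 Solutions of the MHF$(q)$ problem

A *$\mu$-core* is a network $x$ on the $p+1$ nodes $q+1,\dots,n$ with all capacities at most $\mu$ and with $d_x(v)\ge r_v$ for all $v>q$. It is *rooted* if node $q+1$ has degree exactly $r_{q+1}$ and dominates the other nodes of the core.

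We turn the nodes $1,\dots,q$ into hubs. They play the role of spare nodes in fault-tolerant graphs (Hayes [12]), but their edges also serve their own requirements.

**Lemma 2** *Let $\mu_1\ge\dots\ge\mu_{q+1}$ satisfy $\mu_i\ge r_i/p$, and let $x$ be a rooted $\mu_{q+1}$-core. At the additional cost*

$$\sum_{i=1}^q\big(r_i+(q+1-i)\mu_i\big),$$

*$x$ extends to a network $y$ satisfying the assumptions of Lemma 1(ii). If $x$ is monotone, there is a monotone extension. If $x$, the $r_i$ and the $\mu_i$ are integral, there is an integral extension.*

**Proof**
Put $y_{ij}=\mu_i$ for $i<j\le q+1$. For $i\le q+1$, call $(y_{iw})_{w\ge q+2}$ *row $i$*. It has $p$ entries. Row $q+1$ is given by $x$ and has sum $r_{q+1}$.

For $i=q,\dots,1$, obtain row $i$ by increasing entries of row $i+1$, without exceeding $\mu_i$, until the sum is $r_i$. This is possible because $r_{i+1}\le r_i\le p\mu_i$. It can be done in integers when the data are integral. The added cost is as stated.

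Let $u\le q+1$, $v>u$ and $w\ne u,v$.

- If $w<u$, then $y_{uw}=\mu_w\ge y_{vw}$.
- If $u<w\le q+1$, then $y_{uw}=\mu_u\ge y_{vw}$.
- If $w\ge q+2$, then $y_{uw}\ge y_{vw}$ because the rows are nested and $x$ is rooted.

Thus $u$ dominates $v$.

At a node $i\le q+1$, the $q$ edges to the other nodes of $\{1,\dots,q+1\}$ are largest, so $g_y(i)=r_i$. At a node $v\ge q+2$, the edges to $1,\dots,q$ are largest, so $g_y(v)=d_x(v)\ge r_v$.

If $x$ is monotone, build each row by raising the smallest entries of the previous one to a common level. All rows are then non-increasing, and $y$ is monotone. ∎

### 4.1 Fractional capacities

**Lemma 3** *If $\mu\ge r_{q+1}/p$, the minimum cost of a $\mu$-core is $C(\mu)$. It is attained by a monotone rooted core.*

**Proof**
Putting $\mu$ on every edge gives a $\mu$-core. By linear programming duality, the minimum cost is

$$\max_{\pi\ge0}\ \sum_{v>q}\pi_vr_v-\mu\sum_{q<u<v}(\pi_u+\pi_v-1)^+ .$$

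As $r_v\le p\mu$, lowering a value $\pi_v>1$ to 1 does not decrease this expression. So write $\pi_v=(1+s_v)/2$ with $s_v\in[-1,1]$.

For $\theta$ uniform in $[0,1]$, let $s^\theta_v$ be the sign of $s_v$ if $|s_v|>\theta$, and 0 otherwise. The mean of $s^\theta$ is $s$. The sum $s_u^\theta+s_v^\theta$ never changes sign as $\theta$ varies, so the mean of its positive part is $(s_u+s_v)^+$. The maximum is therefore attained with all $\pi_v\in\{0,\frac12,1\}$.

With $j$ ones and $l-j$ halves, the subtracted term equals $\mu j(l-1)/2$. The first term is largest when $\pi$ is non-increasing. This gives $C(\mu)$.

Among the cheapest $\mu$-cores, let $x$ minimize $\sum x_e^2$. Suppose that $u<v$ and $x_{uw}<x_{vw}$.

- If $x_{uz}>x_{vz}$ for some $z\neq u,v$, move a small amount from $vw$ to $uw$, and the same amount from $uz$ to $vz$.
- Otherwise $d_x(v)>d_x(u)\ge r_v$, and we only move a small amount from $vw$ to $uw$.

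Each change gives a $\mu$-core with the same cost and a smaller sum of squares. Hence $x$ is monotone.

Suppose that $d_x(q+1)>r_{q+1}$. By monotonicity, the edge between $q+1$ and $q+2$ has positive capacity. It cannot be decreased, so $d_x(q+2)=r_{q+2}<d_x(q+1)$. Then $x_{q+1,z}>x_{q+2,z}$ for some third node $z$. Moving a small amount from the first of these edges to the second again decreases the sum of squares. Hence $x$ is rooted. ∎

**Theorem 1** *On the complete graph with unit costs, for all requirements and all $1\le q\le n-2$,*

$$z_F=\frac12\sum_{v=1}^n r_v+\frac12\sum_{i=1}^q r_i+\min_{\mu\ge r_{q+1}/p}\Big\{\sum_{i=1}^q(q+1-i)\max\Big(\mu,\frac{r_i}p\Big)+\frac{\Delta(\mu)}2\Big\}. \tag{7}$$

*For rational data, an optimal network can be found in polynomial time. It is monotone and strongly feasible, and it needs only paths of at most two edges, before and after failures.*

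**Proof**
Let $\mu$ attain the minimum. Apply Lemma 2 to the core of Lemma 3, with $\mu_i=\max(\mu,r_i/p)$. The resulting network is monotone and its cost is (7). Lemma 1 gives strong feasibility and the bound on the paths.

Optimality follows from Proposition 1, where $\mu_i\ge\max(\mu_{q+1},r_i/p)$.

Finally, (7) is the minimum of a convex piecewise linear function with $O(n^2)$ pieces. Once $\mu$ is known, a cheapest monotone rooted core is the solution of a linear program of polynomial size. ∎

**Remark 1** Proposition 1 and Lemmas 2 and 3 do not use the equality $r_1=r_2$. We may therefore apply them to the sorted guaranteed degrees of any network $y$. This gives a monotone network of cost at most $y(E)$ whose guaranteed degrees are at least these sorted values. With fewer than $q+2$ nodes, this is trivial because all guaranteed degrees vanish.

For example, take $n=6$, $q=1$ and $r=(12,12,6,5,4,3)$. Then $p=4$ and $\Delta(3)=0$, so $z_F=21+6+3=30$. An optimal network has capacity 3 on the nine edges meeting $\{1,2\}$, together with $y_{34}=2$ and $y_{35}=1$.

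**Corollary 1** *The cost of protection satisfies*

$$\frac12\sum_{i=1}^q r_i\ \le\ z_F-\frac12\sum_v r_v\ \le\ \frac{(q+1)^2}2\,r_1,$$

*and the upper bound is attained for every $q$.*

**Proof**
The lower bound is immediate from (7). For the upper bound, take $\mu=r_1$ and note that $\Delta(r_1)\le r_1$. Equality holds for $n=q+2$ and $r=(1,\dots,1,0)$. ∎

When all $r_v$ equal $r$, formula (7) gives $n(n-1)r/(2p)$. For $q=1$, this is the value in Lemma 3 of [9]. Every solution of MHF$(1)$ also solves the line restoration problem with the same requirements. Hence the continuous restoration optimum on a complete graph with unit costs always lies between $\frac12\sum_v r_v$ and the value (7) for $q=1$. This extends the interval of Theorem 1 of [9] to arbitrary requirements.

The routes of Lemma 1 also settle the open multipartite case of [9]. In their problem $FULR(1)$, the graph is complete, costs equal one and capacities are continuous. When an edge of a given requirement graph fails, one unit must be routable between its ends.

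**Proposition 2** *Let the requirement graph be complete multipartite on $n\ge3$ nodes, with classes $N_1,\dots,N_k$ of sizes $n_1\le\dots\le n_k$, $k\ge2$. Put $\alpha=n_1(n-n_1)-1$. An optimal solution of $FULR(1)$ has capacity $1/\alpha$ on edges between classes, and capacity*

$$\frac{\alpha+1-n+n_i}{(n_i-1)\,\alpha}$$

*on edges inside $N_i$. Its cost is $n(\alpha+1)/(2\alpha)$.*

**Proof**
The capacities are nonnegative and every node has degree $1+1/\alpha$. Two nodes of the same class dominate each other, so a cut separating them has capacity at least $1+1/\alpha$. Any other cut is defined by a union of classes and contains at least $\alpha+1$ edges of capacity $1/\alpha$. Thus every cut keeps one unit after the failure of an edge between classes.

Now let $y$ be feasible. Let $m_v$ be the largest capacity from $v$ to another class, so that $d_y(v)\ge1+m_v$. The cut $\delta(N_1)$ has $\alpha+1$ edges, all of which may fail. Its capacity $Y$ satisfies $Y\ge1+Y/(\alpha+1)$, that is, $Y\ge(\alpha+1)/\alpha$. Summing $m_v$ on each side of this cut gives

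$$2y(E)\ \ge\ n+\frac Y{n-n_1}+\frac Y{n_1}\ =\ n+\frac{nY}{\alpha+1}\ \ge\ n+\frac n\alpha .\qquad∎$$

### 4.2 Integral capacities

From now on, the requirements are integers. The rounding in the next proof is the odd cycle argument of Fulkerson *et al.* [8].

**Lemma 4** *Let $\mu\ge r_{q+1}/p$ be an integer. There is an integral $\mu$-core of cost $\lceil C(\mu)\rceil$. If $r_{q+1}-r_{q+2}\ge p-1$, it can be chosen rooted.*

**Proof**
Consider square matrices $X$ with zero diagonal, entries in $[0,\mu]$, and row and column sums at least $r_{q+1},\dots,r_n$. Minimizing the sum of the entries is a transportation problem, so it has an integral optimal solution. Then $(X+X^T)/2$ is a half-integral core of cost $C(\mu)$.

Among the half-integral cores of cost at most $\lceil C(\mu)\rceil$, take one with fewest fractional edges. Let $H$ be the graph formed by these edges.

A node of odd degree in $H$ exceeds its requirement by at least $\frac12$. We could therefore alternately subtract and add $\frac12$ along a path joining two such nodes, starting with a subtraction. The same can be done along an Euler tour of even length. Hence each component of $H$ is Eulerian with an odd number of edges. Such a component can be rounded so that the degree of one chosen node changes by $+1$ or by $-1$, as we wish, and no other degree changes.

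If there are two components, choose a node in each, say $u$ and $v$. Change the integer $x_{uv}$ by one unit within $[0,\mu]$, and round both components so as to restore the degrees. If there is one component, the cost is not an integer, and we round it at an extra cost of $\frac12$. Both cases contradict our choice, so $H$ is empty. By Lemma 3, the cost is exactly $\lceil C(\mu)\rceil$.

Write $o=q+1$. Among the cheapest integral cores, choose $x$ minimizing first $d_x(o)$ and then $\sum x_e^2$. Every edge of positive capacity has an end whose degree equals its requirement.

If $d_x(o)>r_o$, a neighbour $v$ of $o$ has $d_x(v)=r_v<d_x(o)$. Then $x_{oz}>x_{vz}$ for some third node $z$, and moving one unit from $oz$ to $vz$ decreases $d_x(o)$. Therefore $d_x(o)=r_o$.

Suppose that $x_{wv}>x_{ov}$ for some $v,w\ne o$. We claim that $d_x(w)\le r_{q+2}+1$. Otherwise $d_x(w)\ge r_w+2$ and $d_x(v)=r_v<d_x(w)$. Choose a third node $z$ with $x_{wz}>x_{vz}$, move one unit from $wz$ to $vz$, and delete one unit from $wv$. This gives a cheaper core, which proves the claim.

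It follows that

$$\sum_{z\ne o,w}(x_{oz}-x_{wz})=d_x(o)-d_x(w)\ge p-2 .$$

This sum has $p-1$ terms, and the term $z=v$ is negative. So $x_{oz}\ge x_{wz}+2$ for some $z$. Move one unit from $wv$ to $ov$ and one unit from $oz$ to $wz$. Degrees and bounds are preserved, while the sum of squares decreases. This contradiction shows that $x$ is rooted. ∎

**Theorem 2** *On the complete graph with unit costs, if $r_{q+1}-r_{q+2}\ge n-q-2$, then*

$$z_I=\min_{\mu\in\mathbb Z,\ \mu\ge r_{q+1}/p}\Big\{\sum_{i=1}^q\Big(r_i+(q+1-i)\max\big(\mu,\lceil r_i/p\rceil\big)\Big)+\lceil C(\mu)\rceil\Big\}, \tag{8}$$

*and some optimal network is strongly feasible. Without this assumption, (8) is a lower bound on $z_I$.*

**Proof**
Lemmas 4, 2 and 1, with $\mu_i=\max(\mu,\lceil r_i/p\rceil)$, give a strongly feasible integral network of this cost. The lower bound is Proposition 1, since $y(E)$ and all $\mu_i$ are integers when $y$ is integral. ∎

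The assumption cannot simply be dropped. If $q=1$ and all $r_v=1$, then (8) equals $\lceil(n+3)/2\rceil$, whereas $z_I=n$. The remaining results need no such assumption.

**Proposition 3** *A strongly feasible integral network of cost at most $z_F+(q+2)n$ can be found in polynomial time.*

**Proof**
Take the network $y$ of Theorem 1 and round up all edges meeting $\{1,\dots,q+1\}$. This costs at most $(q+1)n$.

On the other $p$ nodes, consider the networks between $\lfloor y\rfloor$ and $\lceil y\rceil$ that have the same degrees as the restriction of $y$. They all have the same cost. A vertex of this polytope has at most $p$ fractional entries. Take such a vertex and round it up.

Nodes $1,\dots,q+1$ still dominate all later nodes, and their guaranteed degrees have not decreased. At any other node, the edges to $1,\dots,q$ are still largest, and the sum of the remaining edges has not decreased. Lemma 1(ii) applies. ∎

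This error is significant when many nodes have small requirements. To handle them, we use an elementary fact on majorization (see [14] for the general theory). An *interval average* of a vector is obtained by cutting its index set into intervals and replacing the entries in each interval by their mean.

**Lemma 5** *Let $f$ and $g$ be non-increasing vectors of the same length. If every prefix sum of $f$ is at most the corresponding prefix sum of $g$, then some convex combination of interval averages of $g$ is at least $f$ in every coordinate.*

**Proof**
Raise the smallest entries of $f$ to a common level until the totals agree. The prefix inequalities persist, because the prefix sums of $g$ are concave and those of $f$ are linear on the raised part.

Let $T$ be the set of indices where the prefix sums agree. We use downward induction on $|T|$. Let $\bar g$ be the interval average of $g$ obtained by cutting after each index of $T$. If $f=\bar g$, we are done.

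Otherwise, consider $f'=f+t(f-\bar g)$. Its prefix sums are constant in $t$ at the indices of $T$, and at least one other prefix sum increases. Take the largest $t>0$ for which the prefix inequalities hold. One more of them is then tight.

The vector $f'$ is non-increasing inside each interval. At a cut index $j$, we have $f'_j\ge g_j\ge g_{j+1}\ge f'_{j+1}$. So the induction hypothesis applies to $f'$, and $f$ is a convex combination of $f'$ and $\bar g$. ∎

**Theorem 3** *Fix $q\ge1$ and $\varepsilon>0$. On the complete graph with unit costs, for edge failures and arbitrary integer requirements, a feasible integral network of cost at most $(1+\varepsilon)z_I$ can be found in polynomial time.*

**Proof**
Put $R=\sum_v r_v$, so that $z_I\ge R/2$. Let $m\ge2q+4$ be an even constant. It suffices to reach the cost $z_I+O(R/m)$, where the constants in $O(\cdot)$ depend only on $q$.

To *anchor* a node $v\ne1$ with capacity $\tau$ is to add $\tau$ units on $q+1$ edge-disjoint paths from $v$ to node 1, each of at most two edges. This costs $O(\tau)$ and guarantees a flow of $\tau$ from $v$ to node 1. Unless stated otherwise, $\tau=r_v$. Node 1 needs no anchor.

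Anchoring all nodes shows that $z_I=O(R)$. If $R$ is bounded by a constant, we solve the problem by enumeration. If $n\le R/m$, we use Proposition 3. We may thus assume that $R<mn$ and that $R$ is sufficiently large in terms of $m$ and $q$.

*Step 1: large nodes and blocks.* Define $k_0=1$ and $k_{i+1}=m^2k_i^{2q+1}2^{k_i}$. For some $i<m$, the nodes with $R/k_{i+1}<r_v\le R/k_i$ have total requirement at most $R/m$. Anchor them, and put

$$k=k_i,\qquad s=R/k_{i+1},\qquad L=2^kk^{2q},\qquad K=\{v:r_v>R/k\}.$$

Then $kLms=R/m$ and $|K|<k$. The set $K$ is either empty or an initial segment containing nodes 1 and 2.

Cut the nodes with $0<r_v\le s$ into consecutive groups of $m$, as in the linear grouping of [6]. Anchor all nodes of the first group, and of the last group if it is incomplete. The other groups are called *blocks*. Anchor the first node of each block $B$, and denote its requirement by $\rho_B$. Every node of the preceding group has requirement at least $\rho_B$, so $\sum_B\rho_B\le R/m$. All anchors so far cost $O(R/m)$.

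*Step 2: a linear program.* An *option* for $B$ consists of an integer $\mu$ with $1\le\mu\le\rho_B$ and a vector $a\in\{0,\dots,\mu\}^K$ with $a(K)\le\rho_B+q\mu$. Its *price* is $m(\rho_B+q\mu+a(K))/2$.

The variables are nonnegative numbers $x_e,w_e$ on the edges inside $K$, and a probability distribution on the options of each block. We minimize $\sum x_e+2\sum w_e$ plus the expected prices. For every nonempty $S\subseteq K\setminus\{1\}$ and every set $F$ of at most $q$ edges inside $K$, we require

$$x(\delta(S)\setminus F)+w(\delta(S))+m\sum_B\mathbb E_B\min\{a(S),a(K\setminus S)\}\ \ge\ \max_{v\in S}r_v. \tag{9}$$

There are at most $L$ such constraints. The program has polynomial size, since $k$ is bounded and $R<mn$.

*Step 3: its value is at most $z_I$.* Let $y$ be an optimal integral network. Consider a block $B$ and a node $u$ of the preceding group. Let $\nu_u\ge1$ be the $(q+1)$-th largest capacity at $u$, and put $\mu=\min(\nu_u,\rho_B)$. Then

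$$\sum_v\min(y_{uv},\mu)\ge\rho_B+q\mu .$$

Indeed, the sum equals $g_y(u)+q\mu$ if $\mu=\nu_u$, and it is at least $(q+1)\mu$ if $\mu=\rho_B$. Select $\rho_B+q\mu$ units of capacity at $u$, with at most $\mu$ on each edge. Those leading to $K$ form a vector $a^u$. Give the option $(\mu,a^u)$ probability $1/m$ in $B$.

Let $x$ be the restriction of $y$ to $K$. For $v\in K$, let $W_v$ be the unselected capacity between $v$ and $N\setminus K$, and put $W=\sum_v W_v$. The expected prices charge 1 for a selected unit leading to $K$, and $\frac12$ for each selection of any other unit. Hence $\sum x_e+W$ plus the expected prices is at most $z_I$.

If $K$ is empty, this completes the step. Otherwise, (2) gives

$$r_v\le g_x(v)+\sum_u a^u_v+W_v,\qquad v\in K. \tag{10}$$

We make three changes, none of which increases the cost.

- Replace $x$ by the monotone network of Remark 1.
- Replace the amount $W$ by $w_{12}=W/2$.
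- If $a^u(K)\ge2\mu$, replace $a^u$ by the vector $(\mu,\dots,\mu,\text{remainder},0,\dots,0)$ with the same sum. Otherwise, replace it by the mixture of $(\mu,\mu,0,\dots,0)$ and $0$ with the same expected sum. These are options because $\rho_B+q\mu\ge2\mu$.

Let $g$ be the sum of the sorted guaranteed degrees of the original $x$, the vector $(W/2,W/2,0,\dots,0)$, and the expectations of the new vectors $a^u$. It is non-increasing. By (10), its prefix sums of length at least two are at least those of $(r_v)_{v\in K}$. The same holds for length one, since $r_1=r_2$.

Lemma 5 gives a distribution on partitions of $K$ into intervals. Draw a partition, and then a uniform permutation $\sigma$ preserving each of its intervals. Apply $\sigma$ to $x$, $w$ and all options, and take expectations. We claim that the result satisfies (9).

Fix $S$ and $v\in S$. The averaged network $x$ is monotone. Indeed, for a fixed partition, nodes of one interval become symmetric, and the order between intervals is preserved. By Lemma 1(i) and concavity, the first term of (9) is at least the mean guaranteed degree of $v$ in the permuted networks.

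Each new option is a sum of indicator vectors of initial segments of length at least two. A unit of $w_{12}$ acts in (9) like the segment $\{1,2\}$. The minimum in (9) is superadditive in $a$. It therefore suffices to show, for the image $P$ of such a segment under $\sigma$, that

$$\Pr[P\text{ meets both }S\text{ and }K\setminus S]\ \ge\ \Pr[v\in P].$$

Suppose that $v\in P\subseteq S$. Then $1\notin P$, so 1 and $v$ lie in the same interval. Exchanging them gives an equally likely set that meets both sides and does not contain $v$. This map is injective, which proves the inequality.

The left-hand side of (9) is thus at least the mean of $g_{\sigma^{-1}(v)}$, which is at least $r_v$.

*Step 4: rounding.* Take a basic optimal solution. At most $L$ blocks use more than one option. Discard their options and anchor all their nodes, at cost $O(Lms)$.

For any other block, with option $(\mu,a)$, write

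$$\rho_B+q\mu-a(K)=t(m-1-q)+h,\qquad 0\le h<m-1-q .$$

Join each node of $B$ to each $v\in K$ with capacity $a_v$. Inside $B$, install $t$ copies of the complete graph and one simple $h$-regular graph, which is $h$-edge-connected if $h\ge2$ (Harary [11]). The cost exceeds the price by $mtq/2=O(\rho_B)$.

Install $\lceil x_e\rceil$ on each edge $e$ inside $K$. Spread $\lceil w_e\rceil$ units as evenly as possible over the $n-2$ two-edge paths joining the ends of $e$. Finally, anchor each node of $K$ with capacity

$$\tau=\big\lceil(q+1)Lms+qs\big\rceil+q\sum_e\Big\lceil\frac{\lceil w_e\rceil}{n-2}\Big\rceil=O(Lms+m+k^2).$$

As $kLms=R/m$ and $R$ is large, the total cost is at most $z_I+O(R/m)$.

*Step 5: feasibility.* Let $S\subseteq N\setminus\{1\}$ be nonempty, with first node $v$. We show that $\delta(S)$ keeps capacity $r_v$ after $q$ edge failures, which implies (1).

Suppose that $v\in K$. A block node with option $a$ contributes at least $\min\{a(S\cap K),a(K\setminus S)\}$ to the cut, on whichever side it lies. Compared with (9), the discarded blocks lose at most $(q+1)Lms$. The failures remove at most $qs$ from the links between blocks and $K$, and at most $q$ of the paths carrying each $w_e$. The anchor of $v$ covers all these losses.

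Suppose that $v\notin K$, so that $S\cap K=\emptyset$. If $v$ is anchored or $r_v=0$, we are done. Otherwise $v$ belongs to a retained block $B$ whose first node is outside $S$. Each complete graph in $B$ keeps at least $m-1-q$ edges in the cut.

The regular graph and the links from $B$ to $K$ have capacities at most $\mu$. They contribute at least $h+a(K)$ to the cut, except possibly when $h=1$ and $a(K)=0$. (If $h=1$ and $a(K)\ge1$, then either $|S\cap B|=1$ or the links alone contribute at least $2a(K)$.) After the failures, they keep at least $h+a(K)-q\mu$. This also holds in the exceptional case, where that number is not positive. The surviving capacity is therefore at least

$$t(m-1-q)+h+a(K)-q\mu=\rho_B\ge r_v .\qquad∎$$

Table 1 collects the results.

| Capacities | Failures | Assumption | Result |
|---|---|---|---|
| Fractional | edges and nodes | none | exact value (7) |
| Integral | edges and nodes | $r_{q+1}-r_{q+2}\ge n-q-2$ | exact value (8) |
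| Integral | edges and nodes | none | additive error $(q+2)n$ |
| Integral | edges | $q$ fixed | ratio $1+\varepsilon$ |

Table 1: Synthesis with $q$ failures on the complete graph with unit costs.

## 5 Conclusion

The theorem of Gomory and Hu has an exact counterpart under failures. On the complete graph with unit costs and continuous capacities, the node conditions determine the optimal cost, and one parameter determines the trade-off between the hubs and the core. Protection against node failures and the restriction to two-edge paths add nothing to the cost of protection against edge failures.

For integer capacities, we found the exact optimum when $r_{q+1}-r_{q+2}\ge n-q-2$, and an approximation scheme for fixed $q$ and edge failures. Whether the remaining integer instances can be solved exactly in polynomial time is open, even for $q=1$.

## References

[1] Brightwell, G., G. Oriolo, F.B. Shepherd. 2001. Reserving Resilient Capacity in a Network. *SIAM J. Discrete Math. 14,* 524-539.

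[2] Chandrasekaran, R., K.P.K. Nair, Y.P. Aneja, S.N. Kabadi. 2004. Multi-Terminal Multipath Flows: Synthesis. *Discrete Appl. Math. 143,* 182-193.

[3] Chekuri, C., A. Gupta, A. Kumar, J. Naor, D. Raz. 2005. Building Edge-Failure Resilient Networks. *Algorithmica 43,* 17-41.

[4] Chou, W., H. Frank. 1970. Survivable Communication Networks and the Terminal Capacity Matrix. *IEEE Trans. Circuit Theory 17,* 192-197.

[5] Chungphaisan, V. 1974. Conditions for Sequences to be r-Graphic. *Discrete Math. 7,* 31-39.

[6] Fernandez de la Vega, W., G.S. Lueker. 1981. Bin Packing Can Be Solved within $1+\varepsilon$ in Linear Time. *Combinatorica 1,* 349-355.

[7] Frank, H., W. Chou. 1970. Connectivity Considerations in the Design of Survivable Networks. *IEEE Trans. Circuit Theory 17,* 486-490.

[8] Fulkerson, D.R., A.J. Hoffman, M.H. McAndrew. 1965. Some Properties of Graphs with Multiple Edges. *Canad. J. Math. 17,* 166-177.

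[9] Gendreau, M., M. Labbé, C. Wynants. 2000. Network Synthesis with Non-Simultaneous Single Commodity Flow Requirements. Publication CRT-2000-21, *Centre de recherche sur les transports, Université de Montréal.*

[10] Gomory, R.E., T.C. Hu. 1961. Multi-Terminal Network Flows. *J. Soc. Indust. Appl. Math. 9,* 551-570.

[11] Harary, F. 1962. The Maximum Connectivity of a Graph. *Proc. Nat. Acad. Sci. USA 48,* 1142-1146.

[12] Hayes, J.P. 1976. A Graph Model for Fault-Tolerant Computing Systems. *IEEE Trans. Computers 25,* 875-884.

[13] Hirai, H., M. Nitta. 2017. On Integer Network Synthesis Problem with Tree-Metric Cost. *arXiv:1706.08015.*

[14] Marshall, A.W., I. Olkin. 1979. *Inequalities: Theory of Majorization and Its Applications.* Academic Press.

[15] Sridhar, S., R. Chandrasekaran. 1992. Integer Solution to Synthesis of Communication Networks. *Math. Oper. Res. 17,* 581-585.
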